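\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}
\newtheorem{coro}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pr}{\partial}
\newcommand{\veps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\condL}{\underline{L}}
\newcommand{\Radv}{R^{\textnormal{adv}}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\logit}{logit}

\allowdisplaybreaks

\begin{document}
\title{The Geometry of Minimax Regret}
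\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A proper loss is mixable when a multiple of its superprediction set slides freely inside that of the log loss. We show that geometric comparison to the log loss controls the minimax regret of every class of experts. For features known in advance, every continuous proper loss $\ell$ and any number of outcomes, we determine the best constants such that $\gamma\ln\Sh(\F)\le R_\ell(\F)\le\Gamma\ln\Sh(\F)$ for all classes and horizons, where $\Sh$ is the Shtarkov sum. For two outcomes they are the extreme values of a quotient of curvatures, so the log loss is the hardest $1$-mixable proper loss for each class. For three or more outcomes sliding freely is not enough, and the exact condition is supermodularity of a difference of Bayes risks. For adversarial features we prove comparisons up to constant factors under regularity assumptions. These give a formula, free of logarithmic factors, for the minimax regret of online regression with the square loss.
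\end{abstract}

\maketitle

\section{Introduction}

Consider a \emph{learner} who competes for $T$ rounds with a class $\F$ of \emph{experts}. Each expert maps features to probability distributions on $n$ outcomes. In round $t$,
\begin{itemize}
\item nature presents a feature $x_t$,
\item the learner announces a distribution $p_t$,
\item nature reveals an outcome $y_t$,
\item the learner pays $\ell_{y_t}(p_t)$, and each $f\in\F$ pays $\ell_{y_t}(f(x_t))$.
\end{itemize}
The \emph{minimax regret} $R_\ell(\F)$ is the smallest excess over the total loss of the best expert that the learner can guarantee.

\subsection{Mixable losses and the regret of a class}

Two classical results describe this quantity. Vovk's Aggregating Algorithm gives $R_\ell(\F)\le\eta^{-1}\ln|\F|$ for every $\eta$-mixable loss~\cite{Vov98}. This covers many losses, but it sees only the cardinality of the class. Shtarkov~\cite{Sht87} showed that, for the log loss and features known in advance,
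\begin{equation}\label{eq-shtarkov}
R_{\log}(\F)=\ln\Sh(\F),\qquad \Sh(\F)\defeq\sum_{y_1,\dots,y_T}\ \sup_{f\in\F}\ \prod_{t=1}^T f(x_t)_{y_t}.
\end{equation}
This is exact for every class, but it concerns a single loss. The sum $\Sh(\F)$ is at most $|\F|$ and is always finite. It can be read as an effective number of experts.

Cabrera Pacheco and Williamson~\cite{CPW23}, building on~\cite{vERW12,Vov15}, showed that mixability is a comparison to the log loss. A smooth proper loss is $\eta$-mixable exactly when the superprediction set $\spr(\eta\ell)$ slides freely inside $\spr(\ell_{\log})$. For two outcomes, sliding in both directions after scaling characterizes Vovk's \emph{fundamental} losses. This raises the question of whether the comparison of the two sets is also a comparison of the two games. In particular, can $|\F|$ be replaced by $\Sh(\F)$ in Vovk's bound, and is there a matching lower bound?

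To state the answer, put
\begin{equation}\label{eq-constants}
\begin{gathered}
d_\ell(p,q)\defeq\max_y\,[\ell_y(q)-\ell_y(p)],\\
\gamma(\ell)\defeq\inf_{p\ne q}\frac{d_\ell(p,q)}{d_{\log}(p,q)},\qquad
\Gamma(\ell)\defeq\sup_{p\ne q}\frac{d_\ell(p,q)}{d_{\log}(p,q)}.
\end{gathered}
\end{equation}
Here $d_{\log}(p,q)=\ln\max_y p_y/q_y$ is the Funk metric of the simplex.

\begin{thm}[Informal statement]
Suppose that the features are known in advance. For every continuous proper loss, every horizon and every class,
\[
\gamma(\ell)\,\ln\Sh(\F)\ \le\ R_\ell(\F)\ \le\ \Gamma(\ell)\,\ln\Sh(\F),
\]
and neither constant can be improved for any loss. For smooth binary losses, $\Gamma(\ell)$ is the reciprocal of the mixability constant, and $0<\gamma(\ell)\le\Gamma(\ell)<\infty$ exactly when $\ell$ is fundamental. With three outcomes, $\Gamma(\ell)$ can be infinite even though sliding holds in both directions.
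\end{thm}

\subsection{Results and organization of the article}

We treat two outcomes first, where everything can be read from curvature, and then pass to general $n$.
\begin{enumerate}
\item In Section~\ref{section-binary} we show that $R_\ell(\F)/R_{\log}(\F)$ lies between the extreme values of the quotient of curvatures $\kappa_{\log}/\kappa_\ell$ over any interval containing the experts' predictions (Theorem~\ref{thm-binary}). For adversarial features this remains true up to an explicit factor, provided that the logarithm of the quotient is Lipschitz in the log-odds (Theorem~\ref{thm-binary-adv}). We apply both results to the square loss. We also show that no other base loss has an exact comparison theorem of this kind (Theorem~\ref{thm-unique}).
\item In Section~\ref{section-multiclass} we prove the sharp comparison for all $n$, without differentiability (Theorem~\ref{thm-main}). We then give multi-class comparisons for adversarial features (Theorem~\ref{thm-multi-adv}).
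\item In Section~\ref{section-convex} we identify the geometry behind $\Gamma(\ell)$. Mixability asks that a difference of Bayes risks be concave, whereas the Shtarkov bound asks that it be supermodular (Theorem~\ref{thm-supermodular}). A loss whose curvature is arbitrarily close to that of the log loss can have regret of order $\sqrt T$ on classes of bounded log loss regret (Theorem~\ref{thm-gap}).
\end{enumerate}

\subsection{Setup}

Let $\Delta$ be the relative interior of the probability simplex in $\R^n$, $n\ge2$. Inequalities, suprema and exponentials of vectors are taken coordinatewise. We write $|u|=\sum_yu_y$ for $u\in\R^n_{>0}$, and $\|\cdot\|$ for the Euclidean norm.

\begin{definition}
A \emph{proper loss} is a continuous map $\ell\colon\Delta\to\R^n_{\ge0}$ such that $\la p,\ell(p)\ra\le\la p,\ell(q)\ra$ for all $p,q\in\Delta$. It is \emph{$\eta$-mixable} if for all $q_1,\dots,q_m\in\Delta$, all probability vectors $\pi\in\R^m$ and all $\veps>0$, some $p\in\Delta$ satisfies
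\[
e^{-\eta\ell(p)}\ge e^{-\veps}\sum_k\pi_ke^{-\eta\ell(q_k)}.
\]
\end{definition}

The $\veps$ appears only because $\Delta$ is open. The log loss is $\ell_{\log}(p)=-\ln p$, and $\spr(\ell)$ is the closure of $\ell(\Delta)+\R^n_{\ge0}$. Adding a constant to a loss does not change regrets, and $R_{c\ell}=cR_\ell$ for $c>0$.

We extend $\ell$ to $\R^n_{>0}$ by $\ell(u)=\ell(u/|u|)$. The \emph{Bayes risk} $\condL_\ell(u)\defeq\la u,\ell(u)\ra$ is then concave and $1$-homogeneous. Properness gives
\[
\la u'-u,\ell(u')\ra\le\condL_\ell(u')-\condL_\ell(u)\le\la u'-u,\ell(u)\ra,
\]
so $\condL_\ell$ is of class $C^1$ with gradient $\ell$.

A \emph{class} is a nonempty set $\F$ of maps $f\colon\X\to\Delta$. The regret is
\[
\sum_{t=1}^T\ell_{y_t}(p_t)-\inf_{f\in\F}\sum_{t=1}^T\ell_{y_t}(f(x_t)).
\]
The outcomes are always adversarial. We consider two protocols for the features.

\begin{definition}
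With \emph{known features}, $|\X|=T$ and every feature is presented once. The order is either prescribed or chosen adaptively by nature, and the minimax regret is denoted by $R_\ell(\F)$. With \emph{adversarial features}, $\X$ is arbitrary and nature may present any $x_t\in\X$ in each round. The minimax regret is then denoted by $\Radv_\ell(\F)$.
\end{definition}

Statements about $R_\ell$ hold for both conventions on the order unless we say otherwise. All minimax regrets are nonnegative, as one sees by drawing the outcomes from a fixed expert.

\subsection{Motivation}

Formula~\eqref{eq-shtarkov} is built from sums and suprema, so a comparison with another loss has to control both operations. Sums are controlled by
\begin{equation}\label{eq-E}
E_\ell(p,q)\defeq\sum_yp_y\,e^{\ell_y(p)-\ell_y(q)}.
\end{equation}
The inequality $E_\ell(p,\cdot)\le1$ says that $\spr(\ell)$ lies inside $\spr(\ell_{\log})$ once it is translated so that $\ell(p)$ meets $\ell_{\log}(p)$. This is sliding freely. Suprema are controlled by the $1$-homogeneous map
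\begin{equation}\label{eq-Phi}
\Phi\colon\R^n_{>0}\to\R^n_{>0},\qquad\Phi(u)\defeq|u|\,e^{-\ell(u)},
\end{equation}
which is the identity for the log loss. For $s,t>0$ and $p,q\in\Delta$,
\begin{equation}\label{eq-order}
\begin{aligned}
sp\le tq&\iff d_{\log}(p,q)\le\ln(t/s),\\
\Phi(sp)\le\Phi(tq)&\iff d_\ell(p,q)\le\ln(t/s).
\end{aligned}
\end{equation}
Hence $d_\ell\le d_{\log}$ says exactly that $\Phi$ preserves the order. We will see that this condition is equivalent to sliding freely for two outcomes and is stronger in general.

\subsection{Relation to previous works}

\begin{itemize}
\item {\bf Comparison of losses.} The differential criteria for mixability are due to Haussler, Kivinen and Warmuth~\cite{HKW98} and to van Erven, Reid and Williamson~\cite{vERW12}. Their form in terms of sliding and Minkowski summands is from~\cite{CPW23}. The inequality $E_\ell\le1$ is the supermartingale property used by Chernov and Vovk~\cite{CV09}. Vovk~\cite{Vov15} compared notions of randomness under different losses, and Painsky and Wornell~\cite{PW20} compared their divergences. Liu, Luo and Ratliff~\cite{LLR26} study a different question, namely one forecaster serving all mixable losses at once.
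\item {\bf Regret of general classes.} Besides~\eqref{eq-shtarkov}, an exact formula is known for the absolute loss~\cite[Chapter~8]{CBL06}. Liu, Attias and Roy~\cite{LAR24} extended~\eqref{eq-shtarkov} to adversarial features. For curved losses, the standard bounds go through offset Rademacher averages and sequential entropies~\cite{RS14,RS15,BFR20,JPR25}. They determine rates up to logarithmic factors under growth conditions on the entropy. Gr\"unwald and Mehta~\cite{GM19} use a Shtarkov integral depending on the loss and on the data distribution to bound excess risk. The sum used here depends only on the class.
\item {\bf Methods.} Mourtada's contraction inequality for Gaussian Shtarkov integrals~\cite{Mou23} is close in spirit; it varies the class and keeps the loss fixed. The link between order-preserving homogeneous maps and Funk-type metrics is standard~\cite{LN12}. Lemma~\ref{lemma-choquet} goes back to Choquet~\cite{Cho54}. Aggregating copies of a learner run on fictitious labels, as in Lemma~\ref{lemma-simulation}, is an idea of Ben-David, P\'al and Shalev-Shwartz~\cite{BPS09}.
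\end{itemize}

\section{Regret and Curvature for Binary Classification}\label{section-binary}

\subsection{From one round to many}

In this part $n$ is still arbitrary. For a proper loss $\ell$ and $v\in\R^n_{>0}$, define
\[
N(v)\defeq\inf_{p\in\Delta}\max_y\,v_ye^{\ell_y(p)},\qquad
\Lambda_p(v)\defeq\sum_yp_ye^{\ell_y(p)}v_y.
\]
The function $N$ is nondecreasing and $1$-homogeneous. Properness gives $\max_y[\ell_y(p)-\ell_y(q)]\ge0$, with equality at $p=q$. Therefore
\begin{equation}\label{eq-NPhi}
N(\Phi(u))=|u|.
\end{equation}

\begin{lemma}\label{lemma-gauge}
Let $\ell$ be a proper loss.
\begin{enumerate}[(a)]
\item If $E_\ell\le1$, then $N=\sup_p\Lambda_p$. In particular, $N$ is subadditive and $\ell$ is $1$-mixable.
\item If $E_\ell\ge1$ and $\Phi$ is onto, then $N=\min_p\Lambda_p$. In particular, $N$ is superadditive.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For all $p,q$ we have $\Lambda_p(v)\le E_\ell(p,q)\max_yv_ye^{\ell_y(q)}$, so $\Lambda_p\le N$. Conversely, fix $\veps>0$. Since $\condL_\ell$ is bounded on $\Delta$, the function
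\[
p\mapsto\la p,\ln v\ra+\condL_\ell(p)+\veps\sum_y\ln p_y
\]
has a maximizer $p\in\Delta$. There, $\ln v_y+\ell_y(p)+\veps/p_y$ equals a constant $\mu$ independent of $y$, and hence $\ln N(v)\le\mu$. Averaging with weights $p_y$ and using Jensen's inequality gives $\mu\le\ln\Lambda_p(v)+n\veps$. Let $\veps\to0$. Finally, subadditivity and~\eqref{eq-NPhi} give $N(\sum_k\pi_ke^{-\ell(q_k)})\le1$, which is $1$-mixability.

(b) Write $v=\Phi(u)$. Then $\Lambda_p(v)=|u|\,E_\ell(p,u/|u|)\ge|u|=N(v)$, with equality at $p=u/|u|$.
\end{proof}

Let $a\colon\F\to(0,\infty)$ be a bounded weight function, and put $a^{x,y}_f=a_fe^{-\ell_y(f(x))}$. For a set $U\subset\X$ of features still to be presented, define
\begin{equation}\label{eq-recursion}
W_\emptyset(a)=\sup_fa_f,\qquad
W_U(a)=\sup_x\,N\Big(\big(W_{U\setminus\{x\}}(a^{x,y})\big)_y\Big),
\end{equation}
where $x$ runs over the features that nature may present next. Backward induction gives $R_\ell(\F)=\ln W_\X(1)$. The same recursion, indexed by the number of remaining rounds and with $x$ unrestricted, gives $\Radv_\ell(\F)$. We compare $W_U$ with the weighted Shtarkov sum
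\[
S_U(a)\defeq\sum_z\ \sup_f\ a_f\prod_{x\in U}f(x)_{z(x)},
\]
where $z$ runs over all assignments of outcomes to $U$.

\begin{lemma}\label{lemma-comparison}
Let $\ell$ be a proper loss, and let the features be known.
\begin{enumerate}[(a)]
\item If $d_\ell\le d_{\log}$ and $E_\ell\le1$, then $W_U\le S_U$ for all $U$.
\item If $d_\ell\ge d_{\log}$, $E_\ell\ge1$ and $\Phi$ is onto, then $W_U\ge S_U$ for all $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|U|$, starting from $W_\emptyset=S_\emptyset$. Fix $x\in U$. For an assignment $z$ of outcomes to $U\setminus\{x\}$, put
\[
b^z_f=a_f\prod_{x'\in U\setminus\{x\}}f(x')_{z(x')},\qquad
u^z=\sup_f\,b^z_ff(x),\qquad
v^z=\sup_f\,\Phi\big(b^z_ff(x)\big).
\]
Both vectors lie in $\R^n_{>0}$, and
\[
S_U(a)=\sum_z|u^z|,\qquad\big(S_{U\setminus\{x\}}(a^{x,y})\big)_y=\sum_zv^z.
\]
Since $N$ is nondecreasing, it suffices to compare $N(\sum_zv^z)$ with $\sum_z|u^z|$.

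(a) By~\eqref{eq-order}, $\Phi$ preserves the order, so $v^z\le\Phi(u^z)$. Lemma~\ref{lemma-gauge} and~\eqref{eq-NPhi} give
\[
N\Big(\sum_zv^z\Big)\le\sum_zN(v^z)\le\sum_z|u^z|.
\]

(b) Write $v^z=\Phi(w^z)$. For every $f$ we have $\Phi(b^z_ff(x))\le\Phi(w^z)$, and now~\eqref{eq-order} gives $b^z_ff(x)\le w^z$. Thus $u^z\le w^z$, and
\[
N\Big(\sum_zv^z\Big)\ge\sum_zN(v^z)=\sum_z|w^z|\ge\sum_z|u^z|.\qedhere
\]
\end{proof}

Both parts apply to the log loss, which recovers~\eqref{eq-shtarkov} for either convention on the order.

\begin{remark}
Part (a) describes a strategy. For each possible future $z$, merge the whole class into the single prediction $u^z/|u^z|$, with weight $|u^z|$. Then apply one step of the Aggregating Algorithm to these predictions. For the log loss this is normalized maximum likelihood.
\end{remark}

\subsection{The curvature comparison}

For the rest of this section the outcomes are $0$ and $1$, except in Lemma~\ref{lemma-simulation}. We identify a prediction with the probability $p\in(0,1)$ of the outcome $1$, and write $\theta=\logit p=\ln\frac p{1-p}$. If $\ell$ is a proper loss of class $C^1$, then $p\ell_1'+(1-p)\ell_0'=0$ and $\ell_0-\ell_1$ is nondecreasing. Hence
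\begin{equation}\label{eq-r}
\frac{d\ell_y}{d\theta}=-(y-p)\,r_\ell(p)
\end{equation}
for a continuous function $r_\ell\ge0$, and $r_{\log}=1$. This function is $p(1-p)$ times the weight of $\ell$. For the losses considered in~\cite[Section~2]{CPW23} it is the quotient of curvatures $r_\ell=\kappa_{\log}/\kappa_\ell$.

Differentiating~\eqref{eq-E} in the log-odds $\theta_q$ of $q$ gives
\[
\frac{\pr}{\pr\theta_q}\ln E_\ell(p,q)=r_\ell(q)(\pi-q),\qquad
\logit\pi-\logit q=\int_{\theta_p}^{\theta_q}(r_\ell-1)\,d\theta,
\]
where $\pi$ is the share of the term $y=1$ in $E_\ell(p,q)$. Since $E_\ell(p,p)=1$, it follows that
\begin{equation}\label{eq-binary-E}
\begin{aligned}
r_\ell\le1\text{ between $p$ and $q$}&\ \Longrightarrow\ E_\ell(p,q)\le1,\\
r_\ell\ge1\text{ between $p$ and $q$}&\ \Longrightarrow\ E_\ell(p,q)\ge1.
\end{aligned}
\end{equation}

\begin{lemma}\label{lemma-local}
Suppose that the experts take values in an interval $I$ which is closed in $(0,1)$. Then, in both protocols, the functions $W$ depend only on the restriction of $\ell$ to $I$.
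\end{lemma}

\begin{proof}
We show that the infimum defining $N$ in~\eqref{eq-recursion} can be restricted to $I$. Let $W$ be the value function of the next round, and let $v_y=W(a^{x,y})$. Suppose that $I$ has a right endpoint $b<1$. Then $\ell_1(b)\le\ell_1(f(x))$ and $\ell_0(b)\ge\ell_0(f(x))$ for every $f$. As $W$ is nondecreasing and $1$-homogeneous, every $p\ge b$ satisfies
\[
v_1e^{\ell_1(b)}\le W(a)\le v_0e^{\ell_0(b)}\le v_0e^{\ell_0(p)}.
\]
So $b$ is at least as good as $p$. The left endpoint is symmetric.
\end{proof}

For such classes we may therefore continue $r_\ell$ by constants beyond the endpoints of $I$. The loss obtained from~\eqref{eq-r} is proper and bounded below, and $r_\ell$ now takes only the values it takes on $I$.

\begin{thm}\label{thm-binary}
Let $\ell$ be a binary proper loss of class $C^1$, and let $I\subset(0,1)$ be an interval. Every class with values in $I$ satisfies
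\[
\Big(\inf_Ir_\ell\Big)\ln\Sh(\F)\ \le\ R_\ell(\F)\ \le\ \Big(\sup_Ir_\ell\Big)\ln\Sh(\F).
\]
\end{thm}

Here and below, a bound with an infinite constant is void.

\begin{proof}
By Lemma~\ref{lemma-local} we may take $I=(0,1)$. By scaling, it suffices to prove $R_\ell\le\ln\Sh$ when $r_\ell\le1$, and $R_\ell\ge\ln\Sh$ when $r_\ell\ge1$. From~\eqref{eq-r},
\[
d_\ell(p,q)=\int_q^p\frac{r_\ell(s)}s\,ds\quad(p>q),\qquad
d_\ell(p,q)=\int_p^q\frac{r_\ell(s)}{1-s}\,ds\quad(p<q).
\]
Thus $d_\ell\le d_{\log}$ in the first case and $d_\ell\ge d_{\log}$ in the second. In the second case $\ln(\Phi_1/\Phi_0)=\ell_0-\ell_1$ has derivative at least $1$ in $\theta$. It therefore takes every real value, and $\Phi$ is onto by homogeneity. Now apply~\eqref{eq-binary-E} and Lemma~\ref{lemma-comparison}.
\end{proof}

\begin{coro}\label{coro-meaning}
Let $\ell$ be a binary proper loss of class $C^1$.
\begin{enumerate}[(a)]
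\item $\ell$ is $\eta$-mixable if and only if $R_\ell(\F)\le\eta^{-1}\ln\Sh(\F)$ for all horizons and classes.
\item $R_\ell$ and $R_{\log}$ agree up to constant factors, uniformly over horizons and classes, if and only if $0<\inf r_\ell\le\sup r_\ell<\infty$.
\end{enumerate}
\end{coro}

\begin{proof}
Let $\F_I$ consist of the two constant experts at the endpoints of a short compact interval $I$. By Theorem~\ref{thm-binary}, $R_\ell(\F_I)/R_{\log}(\F_I)$ lies between $\min_Ir_\ell$ and $\max_Ir_\ell$. So $\inf r_\ell$ and $\sup r_\ell$ are the best uniform constants. This proves (b), and shows that the bound in (a) is equivalent to $\sup r_\ell\le1/\eta$.

The last condition implies $\eta$-mixability, by~\eqref{eq-binary-E} and Lemma~\ref{lemma-gauge}. Conversely, if $\ell$ is $\eta$-mixable, the Aggregating Algorithm gives $R_\ell(\F_I)\le\eta^{-1}\ln2$. Since $\Sh(\F_I)\to2$ as $T\to\infty$, we get $\min_Ir_\ell\le1/\eta$ for every $I$.
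\end{proof}

The condition in (b) is Vovk's criterion for a loss to be fundamental~\cite{Vov15}. That notion was defined through algorithmic randomness, and (b) gives it a meaning at finite horizons.

\subsection{Adversarial features}

The proof of Lemma~\ref{lemma-comparison} uses that the set of future features does not depend on the current outcome. For adversarial features we instead convert a strategy for one loss into a strategy for another. The next lemma holds for every $n$.

\begin{lemma}\label{lemma-simulation}
Let $\ell$ and $\lambda$ be proper losses, with $\ell$ being $\eta$-mixable. Let $K\subset\Delta$ and $\tau>0$. Suppose that for each $q\in\Delta$ there are a prediction $b(q)\in\Delta$ and, for each outcome $y$, a probability vector $\rho(q,y)$ such that
\begin{equation}\label{eq-simulation}
\sum_z\rho_z(q,y)\,e^{\tau[\lambda_z(q)-\lambda_z(p)]}\ \ge\ e^{\eta[\ell_y(b(q))-\ell_y(p)]}\qquad\text{for all }p\in K.
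\end{equation}
Then $\Radv_\ell(\F)\le(\tau/\eta)\Radv_\lambda(\F)$ for every class with values in $K$.
\end{lemma}

\begin{proof}
Fix a strategy whose regret under $\lambda$ is always at most $R$. For each sequence $z$ of fictitious outcomes, run a copy of it on the true features and the outcomes $z$. Its prediction $q_t$ in round $t$ depends on $z$ only through $z_1,\dots,z_{t-1}$. Define $m_0=1$ and
\[
m_t(z_1,\dots,z_t)=m_{t-1}(z_1,\dots,z_{t-1})\,e^{-\eta\ell_{y_t}(b(q_t))}\,\rho_{z_t}(q_t,y_t),
\]
and let $M_t=\sum_zm_t(z)$. Summing first over $z_t$ shows that $M_t/M_{t-1}$ is an average of the numbers $e^{-\eta\ell_{y_t}(b(q_t))}$, with weights that are known before $y_t$. By mixability, the learner can choose $p_t$ so that $e^{-\eta\ell_{y_t}(p_t)}\ge e^{-\veps}M_t/M_{t-1}$ for every value of $y_t$. Therefore
\[
\eta\sum_t\ell_{y_t}(p_t)\le-\ln M_T+T\veps.
\]
For $f\in\F$, put
\[
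Q_t=\sum_zm_t(z)\exp\Big(\tau\sum_{s\le t}\big[\lambda_{z_s}(q_s)-\lambda_{z_s}(f(x_s))\big]\Big).
\]
Then $Q_0=1$, and~\eqref{eq-simulation} gives $Q_t\ge Q_{t-1}e^{-\eta\ell_{y_t}(f(x_t))}$. Every copy has regret at most $R$, so $Q_T\le e^{\tau R}M_T$. Hence $-\ln M_T\le\tau R+\eta\sum_t\ell_{y_t}(f(x_t))$. Since $\veps>0$ was arbitrary, the claim follows.
\end{proof}

\begin{thm}\label{thm-binary-adv}
Let $\ell$ be a binary proper loss of class $C^1$. Suppose that $r_\ell>0$ on an interval $I$, and that $\ln r_\ell$ is $L$-Lipschitz on $I$ as a function of $\theta$. Put $k=1+\max\{L,\sqrt L\}$. Every class with values in $I$ satisfies
\[
\frac1k\Big(\inf_Ir_\ell\Big)\Radv_{\log}(\F)\ \le\ \Radv_\ell(\F)\ \le\ k\Big(\sup_Ir_\ell\Big)\Radv_{\log}(\F).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lemma-local} we may take $I=(0,1)$. We may also take $L>0$, since the case $L=0$ follows by a limit. We prove the following statement about an arbitrary pair of losses: if $r_\ell\le\Gamma$, $r_\lambda\ge\gamma>0$ and $\ln(r_\ell/r_\lambda)$ is $L$-Lipschitz in $\theta$, then
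\[
\Radv_\ell(\F)\le k\,\frac\Gamma\gamma\,\Radv_\lambda(\F).
\]
The theorem follows by letting the log loss play each of the two roles.

Put $\eta=1/\Gamma$ and $\tau=k/\gamma$. Then $\ell$ is $\eta$-mixable. The function $\sigma=\eta r_\ell/(\tau r_\lambda)$ satisfies $0<\sigma\le1/k$, and $|\sigma'|\le L\sigma$ almost everywhere, where primes denote derivatives in $\theta$. We verify~\eqref{eq-simulation} with $b(q)=q$. By symmetry it is enough to treat $y=1$. Define
\[
\varrho(p)=p+\sigma(p)(1-p),
\]
and let $\rho(q,1)$ give probability $\varrho(q)$ to $z=1$.

Let $\Psi(p)$ be the logarithm of the left side of~\eqref{eq-simulation} minus the logarithm of the right side. Let $\pi(p)$ be the share of the term $z=1$ in the left side. Then $\Psi(q)=0$ and $\pi(q)=\varrho(q)$. By~\eqref{eq-r},
\[
\Psi'=\tau r_\lambda(\pi-p)-\eta r_\ell(1-p)=\tau r_\lambda(\pi-\varrho),\qquad
(\logit\pi)'=\tau r_\lambda\ge k.
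\]
On the other hand, $\logit\varrho=\ln(e^\theta+\sigma)-\ln(1-\sigma)$ is locally Lipschitz, and almost everywhere
\[
(\logit\varrho)'=\frac{e^\theta+\sigma'}{e^\theta+\sigma}+\frac{\sigma'}{1-\sigma}\le\max\{1,L\}+\frac L{k-1}=k.
\]
Thus $\pi\ge\varrho$ to the right of $q$, and $\pi\le\varrho$ to its left. It follows that $\Psi\ge0$, and Lemma~\ref{lemma-simulation} applies.
\end{proof}

\begin{example}
The mixable members of the beta family of~\cite{BSS05} have $r_\ell=p^\alpha(1-p)^\beta$ with $\alpha,\beta\ge0$. Theorem~\ref{thm-binary-adv} applies to them on all of $(0,1)$, with $L=\max\{\alpha,\beta\}$. For the loss $(y-p)^2$ we have $r_\ell=2p(1-p)$ and $k=2$. Hence its minimax regret is at most that of the log loss, for every class.
\end{example}

\subsection{Regression with the square loss}

Consider real predictions $\hat y$, outcomes $y\in[-B,B]$ and the loss $(\hat y-y)^2$. Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs. For a class of real functions, define
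\[
\mathcal S(\F)=\ln\E\sup_{f\in\F}\prod_{t=1}^T\Big(1+\frac{\epsilon_tf(x_t)}B\Big).
\]
Let $\mathcal S^{\textnormal{adv}}(\F)$ be the supremum of the same expression over all choices of features $x_t=x_t(\epsilon_1,\dots,\epsilon_{t-1})$.

\begin{coro}\label{coro-square}
Let $\F$ take values in $[-b,b]$ with $b<B$, and let $k=1+\sqrt{b/B}$. Then
\begin{align*}
2(B^2-b^2)\,\mathcal S(\F)&\le R_{\textnormal{sq}}(\F)\le2B^2\,\mathcal S(\F),\\
\frac{2(B^2-b^2)}k\,\mathcal S^{\textnormal{adv}}(\F)&\le\Radv_{\textnormal{sq}}(\F)\le2kB^2\,\mathcal S^{\textnormal{adv}}(\F).
\end{align*}
\end{coro}

\begin{proof}
The regret is unchanged if we use the loss $\hat y^2-2\hat yy$, which is convex in $\hat y$ and affine in $y$. By backward induction, the value of the remaining game is a convex function of the experts' cumulative losses. So nature maximizes a convex function of $y$ in each round, and may be restricted to $y=\pm B$. The learner may be restricted to $(-B,B)$.

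With $p=(1+\hat y/B)/2$ we obtain a binary proper loss with
\[
r_\ell=8B^2p(1-p)=2(B^2-\hat y^2),\qquad(\ln r_\ell)'=-\hat y/B.
\]
The log loss regret of the transformed class is $\mathcal S(\F)$ for known features. For adversarial features it is the supremum over feature trees of the logarithm of the Shtarkov sum~\cite{LAR24}, which is $\mathcal S^{\textnormal{adv}}(\F)$. Apply Theorems~\ref{thm-binary} and~\ref{thm-binary-adv}.
\end{proof}

No convexity or entropy condition is imposed on $\F$. For $b=B/2$ and known features, the two bounds differ by a factor of $4/3$. In both protocols the factor tends to $1$ as $b/B\to0$, uniformly in $T$ and $\F$.

\subsection{The log loss is the only exact base}

In~\cite{CPW23}, mixability is also defined with respect to an arbitrary base loss $\lambda$, through the quotient of curvatures. The condition $r_\ell\le r_\lambda$ says that $\spr(\ell)$ slides freely inside $\spr(\lambda)$. One might expect it to imply $R_\ell\le R_\lambda$, but this property singles out the log loss.

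\begin{thm}\label{thm-unique}
Let $\lambda$ be a binary proper loss of class $C^1$ with $r_\lambda>0$, and let the features come in a prescribed order. The following are equivalent:
\begin{enumerate}[(i)]
\item $R_\ell(\F)\le R_\lambda(\F)$ for all horizons, all classes and all proper $\ell$ of class $C^1$ with $r_\ell\le r_\lambda$;
\item $\lambda$ is a positive multiple of the log loss plus a constant vector.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm-binary} shows that (ii) implies (i). If (ii) fails, then $r_\lambda$ is not constant. Choose an interval $I=[q_0,q_1]$ with $q_0<q_1$, a point $p_*$ and a number $\beta_0$ such that
\[
\alpha\defeq\max_Ir_\lambda<\beta_0<r_\lambda(p_*).
\]
For $s>0$, put
\[
M_s(y)=s\ln\frac{e^{-\lambda_y(q_0)/s}+e^{-\lambda_y(q_1)/s}}2.
\]
Since $\lambda_y(q_0)\ne\lambda_y(q_1)$, the power mean inequality shows that $M_s(y)$ is strictly decreasing in $s$. Thus $\delta\defeq\min_y[M_\alpha(y)-M_{\beta_0}(y)]$ is positive. Choose a compact interval $J$ around $p_*$, disjoint from $I$, so short that $\beta=\min_Jr_\lambda$ and $\beta'=\max_Jr_\lambda$ satisfy
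\[
\beta\ge\beta_0,\qquad(\beta'-\beta)\ln2<\delta.
\]
Let $\F$ consist of two experts. They predict the two endpoints of $I$ in the first round and the two endpoints of $J$ afterwards.

Take $\ell$ with $0\le r_\ell\le r_\lambda$, $r_\ell=0$ on $I$, and $r_\ell=r_\lambda$ on $J$. Under $\ell$ the experts have the same loss vector in the first round, so by~\eqref{eq-NPhi} this round does not affect the value. Theorem~\ref{thm-binary} then gives $\liminf_{T\to\infty}R_\ell(\F)\ge\beta\ln2$.

Under $\lambda$, the intermediate value theorem gives $p\in I$ such that $c=\lambda_y(p)+M_\alpha(y)$ does not depend on $y$. By~\eqref{eq-binary-E},
\[
e^{c/\alpha}=\tfrac12\big[E_{\lambda/\alpha}(p,q_0)+E_{\lambda/\alpha}(p,q_1)\big]\le1.
\]
Let the learner start with $p$, and let $y$ be the first outcome. For the remaining rounds and the loss $\lambda/\beta'$, the proof of Theorem~\ref{thm-binary} gives $W_U(a)\le S_U(a)\le\sum_fa_f$. We use this with the weights $e^{-\lambda_y(q_i)/\beta'}$ and obtain
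\[
R_\lambda(\F)\le\max_y\big[\lambda_y(p)+M_{\beta'}(y)\big]+\beta'\ln2\le\beta'\ln2-\delta<\beta\ln2.
\]
So (i) fails for large $T$.
\end{proof}

\section{Regret for Multi-Class Classification}\label{section-multiclass}

\subsection{The sharp comparison}

We return to arbitrary $n$ and assume only that $\ell$ is continuous and proper. We will show that, in each part of Lemma~\ref{lemma-comparison}, the inequality between $d_\ell$ and $d_{\log}$ implies the other hypotheses.

\begin{definition}
A $C^1$ function $G$ on $\R^n_{>0}$ is \emph{supermodular} if $\pr_iG(u)$ is nondecreasing in $u_j$ whenever $i\ne j$.
\end{definition}

\begin{lemma}\label{lemma-choquet}
A supermodular, $1$-homogeneous function on $\R^n_{>0}$ is concave.
\end{lemma}

\begin{proof}
Averaging $G(e^{s_1}u_1,\dots,e^{s_n}u_n)$ against a smooth density supported near $s=0$ preserves both hypotheses and approximates $G$. So we may assume that $G$ is smooth. Homogeneity gives $\sum_ju_j\pr_{ij}G=0$, and therefore, for all $\xi\in\R^n$,
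\[
\sum_{i,j}\xi_i\xi_j\,\pr_{ij}G=-\sum_{i<j}u_iu_j\Big(\frac{\xi_i}{u_i}-\frac{\xi_j}{u_j}\Big)^2\pr_{ij}G\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma-upper}
Let $G=\condL_{\log}-\condL_\ell$. Then $d_\ell\le d_{\log}$ if and only if $G$ is supermodular. If $G$ is concave, and in particular if it is supermodular, then $E_\ell\le1$.
\end{lemma}

\begin{proof}
By~\eqref{eq-order}, $d_\ell\le d_{\log}$ means that each $\Phi_i$ is nondecreasing in each variable. We have
\[
\ln\Phi_i(u)=\ln|u|-\pr_i\condL_\ell(u)=\ln u_i+\pr_iG(u).
\]
The first expression is always nondecreasing in $u_i$, because $\condL_\ell$ is concave. The second shows that monotonicity in the other variables is supermodularity of $G$.

If $G$ is concave, then $G(w)\le\la w,\nabla G(p)\ra$ by homogeneity. Also $p_ye^{\ell_y(p)}=e^{-\pr_yG(p)}$. The Gibbs variational formula gives
\begin{align*}
\ln E_\ell(p,q)&=\max_{w\in\Delta}\big[\condL_{\log}(w)-\la w,\nabla G(p)\ra-\la w,\ell(q)\ra\big]\\
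&\le\sup_{w\in\Delta}\big[\condL_{\log}(w)-G(w)-\condL_\ell(w)\big]=0.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lemma-lower}
If $d_\ell\ge d_{\log}$, then $\Phi$ is onto and $E_\ell\ge1$.
\end{lemma}

\begin{proof}
By~\eqref{eq-order}, $\Phi(u)\le\Phi(u')$ implies $u\le u'$. So $\Phi$ is injective, and it is an open map by invariance of domain. Suppose that $\Phi(u^k)\to v\in\R^n_{>0}$. Then $\Phi(c^{-1}\mathbf 1)\le\Phi(u^k)\le\Phi(c\mathbf 1)$ for some $c>0$ and all $k$, where $\mathbf 1=(1,\dots,1)$. Thus $c^{-1}\mathbf 1\le u^k\le c\mathbf 1$, and a subsequence converges to a preimage of $v$. The image of $\Phi$ is open and closed in $\R^n_{>0}$. Hence $\Phi$ is a homeomorphism of $\R^n_{>0}$, and its inverse preserves the order.

Let $v=\Phi(u)$ and $v'=\Phi(u')$, and put $p=u/|u|$ and $p'=u'/|u'|$. By~\eqref{eq-NPhi} and properness,
\[
\ln N(v')-\ln N(v)-\la p,\ln v'-\ln v\ra=\la p,\ell(p')-\ell(p)\ra\ge0.
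\]
Exchanging the two points, we see that $\ln N(v')-\ln N(v)$ lies between $\la p,\ln v'-\ln v\ra$ and $\la p',\ln v'-\ln v\ra$. Since $p$ depends continuously on $v$, the function $N$ is of class $C^1$, with
\[
\pr_iN(v)=\frac{N(v)\,p_i}{v_i}=\frac{\Phi^{-1}(v)_i}{v_i}.
\]
So $N$ is supermodular, and it is concave by Lemma~\ref{lemma-choquet}. Its tangent at $e^{-\ell(p)}$ is $\Lambda_p$. Therefore $1=N(e^{-\ell(q)})\le\Lambda_p(e^{-\ell(q)})=E_\ell(p,q)$.
\end{proof}

\begin{thm}\label{thm-main}
Let $\ell$ be a proper loss on $n\ge2$ outcomes. For known features, every horizon and every class,
\[
\gamma(\ell)\ln\Sh(\F)\ \le\ R_\ell(\F)\ \le\ \Gamma(\ell)\ln\Sh(\F).
\]
Moreover, over all horizons and all classes with at least two experts,
\[
\inf\frac{R_\ell(\F)}{R_{\log}(\F)}=\gamma(\ell),\qquad
\sup\frac{R_\ell(\F)}{R_{\log}(\F)}=\Gamma(\ell).
\]
\end{thm}

\begin{proof}
For $c>\Gamma(\ell)$, apply Lemmas~\ref{lemma-upper} and~\ref{lemma-comparison}(a) to $\ell/c$. For $0<c\le\gamma(\ell)$, apply Lemmas~\ref{lemma-lower} and~\ref{lemma-comparison}(b) to $\ell/c$. Together with $R_\ell\ge0$, this proves the inequalities.

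For optimality, fix $p\ne q$. Let $\F_T$ consist of $T$ experts, where the $j$th predicts $p$ on the $j$th feature and $q$ on all the others. Always predicting $q$ gives $R_\ell(\F_T)\le d_\ell(p,q)$. If the outcomes are independent with law $q$, then by properness no learner has smaller expected loss than this constant prediction. Hence
\[
R_\ell(\F_T)\ge\E\max_{t\le T}\big[\ell_{y_t}(q)-\ell_{y_t}(p)\big].
\]
Every outcome has positive probability, so the right side tends to $d_\ell(p,q)$. The same argument applies to the log loss. Thus $R_\ell(\F_T)/R_{\log}(\F_T)\to d_\ell(p,q)/d_{\log}(p,q)$.
\end{proof}

\begin{remark}
The Shtarkov sum does not depend on the order of the features. So, when $0<\gamma(\ell)\le\Gamma(\ell)<\infty$, letting nature choose the order adaptively costs at most a factor $\Gamma(\ell)/\gamma(\ell)$ over the most favorable prescribed order.
\end{remark}

\subsection{Adversarial features}

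\begin{thm}\label{thm-multi-adv}
Let $\ell$ and $\lambda$ be proper losses on $n\ge2$ outcomes. The following hold with constants $C$ independent of $T$, $\X$ and $\F$.
\begin{enumerate}[(a)]
\item If each $e^{-\eta\ell_y}$ is concave on $\Delta$, then $\Radv_\ell(\F)\le\eta^{-1}\Radv_{\log}(\F)$.
\item If $\ell$ extends to a $C^2$ map on the closed simplex, then $\Radv_\ell(\F)\le C\Radv_{\log}(\F)$.
\item Suppose that $\ell$ is mixable and of class $C^2$ on $\Delta$, that $\lambda$ is a $C^2$ immersion of $\Delta$, and that $K\subset\Delta$ is compact. Then $\Radv_\ell(\F)\le C\Radv_\lambda(\F)$ for all classes with values in $K$.
\end{enumerate}
\end{thm}

\begin{proof}
In each case we verify~\eqref{eq-simulation}. For the log loss as base, its left side is $\sum_z\rho_z(p_z/q_z)^\tau$. Put $h(p)=e^{\eta[\ell_y(q)-\ell_y(p)]}$, which is its right side when $b(q)=q$.

(a) The loss is $\eta$-mixable, by averaging the predictions. The concave function $h$ has an affine majorant $\la c,p\ra$ on $\Delta$ with $\la c,q\ra=1$. This majorant is positive on $\Delta$, so $c\ge0$. Take $\tau=1$ and $\rho_z=c_zq_z$.

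(b) The loss is Lipschitz, and $d_{\log}(p,q)\ge1-\min_yq_y/p_y\ge\frac12\sum_y|p_y-q_y|$. So $\Gamma(\ell)<\infty$, and $\ell$ is $\eta$-mixable for some $\eta$ by Lemmas~\ref{lemma-upper} and~\ref{lemma-gauge}. Taylor's theorem gives
\[
h(p)\le1+\la c,p\ra+C_0\|p-q\|^2,\qquad\la c,q\ra=0,\qquad\max_z|c_z|\le C_0,
\]
with $C_0$ independent of $p$, $q$ and $y$. Take $\tau=2C_0+2$ and $\rho_z=q_z(1+c_z/\tau)\ge q_z/2$. Bernoulli's inequality for $s^{\tau-1}$, multiplied by $s>0$, gives
\[
s^\tau\ge1+\tau(s-1)+(\tau-1)(s-1)^2.
\]
Consequently,
\[
\sum_z\rho_z\Big(\frac{p_z}{q_z}\Big)^\tau\ge1+\la c,p\ra+\frac{\tau-1}2\sum_z\frac{(p_z-q_z)^2}{q_z}\ge h(p).
\]

(c) Let $\ell$ be $\eta$-mixable, and let $K'\subset\Delta$ be a compact convex neighborhood of $K$. The matrix $A(q)=-\nabla^2\condL_\lambda(q)$ is positive semi-definite and satisfies $A(q)q=0$. As $\lambda$ is an immersion, $A(q)$ is positive definite on the tangent space of $\Delta$, uniformly for $q\in K'$. The positive constants below do not depend on $\tau$, $p$, $q$ or $y$.

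First let $q\notin K'$ and $p\in K$. Along $p_s=p+s(q-p)$, the derivative of $\la p,\lambda(p_s)\ra$ is $s\la q-p,A(p_s)(q-p)\ra\ge0$. An initial piece of this segment of fixed length lies in $K'$. Hence $d_\lambda(p,q)\ge\la p,\lambda(q)-\lambda(p)\ra\ge c_1$. Take $\rho$ uniform and let $b(q)$ be a fixed point of $K$. The left side of~\eqref{eq-simulation} is at least $e^{\tau c_1}/n$ and the right side is bounded, so the inequality holds for large $\tau$.

Now let $q\in K'$ and $b(q)=q$. There is a tangent vector $\xi$, bounded uniformly in $q$ and $y$, with $\la\xi,D\lambda(q)v\ra=\eta D\ell_y(q)v$ for all tangent $v$. Take $\rho=q+\xi/\tau$, which is at least $q/2$ for large $\tau$. For $p\in K$, put $Z=\tau[\lambda(q)-\lambda(p)]$. Since $\la q,D\lambda(q)v\ra=0$, Taylor's theorem gives
\[
\la\rho,Z\ra\ge-\eta D\ell_y(q)(p-q)-C_1(\tau+1)\|p-q\|^2.
\]
Properness gives $\la p,Z\ra\ge0$. Using also the uniform concavity of $\condL_\lambda$ on $K'$, we get
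\[
\max_zZ_z\ge\big(\min_zp_z\big)\max_z|Z_z|\ge c_2\tau\|p-q\|.
\]
Since $e^s\ge1+s+\frac12\max\{s,0\}^2$ for all real $s$,
\[
\sum_z\rho_ze^{Z_z}\ge1-\eta D\ell_y(q)(p-q)+\big(c_3\tau^2-C_1(\tau+1)\big)\|p-q\|^2.
\]
Finally, $h(p)\le1-\eta D\ell_y(q)(p-q)+C_2\|p-q\|^2$. So~\eqref{eq-simulation} holds for large $\tau$.
\end{proof}

Part (b) covers the Brier and spherical losses. By part (c), all mixable proper losses which are $C^2$ immersions have the same minimax regret up to constant factors, as long as the experts stay in a fixed compact subset of $\Delta$.

\section{Connections to Convex Geometry}\label{section-convex}

Up to signs, the Bayes risk is the support function of the superprediction set. Concavity of $c\condL_{\log}-\condL_\ell$ thus says that $\spr(\ell)$ is a Minkowski summand of $\spr(c\ell_{\log})$. For smooth losses this is equivalent to sliding freely and to $(1/c)$-mixability~\cite{vERW12,CPW23}. The Shtarkov bound places a further condition on the complementary summand.

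\begin{thm}\label{thm-supermodular}
Let $\ell$ be a proper loss and $c>0$. The following are equivalent:
\begin{enumerate}[(i)]
\item $R_\ell(\F)\le c\ln\Sh(\F)$ for all horizons and classes;
\item $d_\ell\le c\,d_{\log}$;
\item $c\condL_{\log}-\condL_\ell$ is supermodular on $\R^n_{>0}$.
\end{enumerate}
They imply that $\ell$ is $(1/c)$-mixable. If $\ell$ is of class $C^1$, then
\begin{equation}\label{eq-Gamma}
\Gamma(\ell)=\sup_{p\in\Delta}\ \max_{i\ne j}\ \pr_{ij}\condL_\ell(p).
\end{equation}
\end{thm}

\begin{proof}
Theorem~\ref{thm-main} gives the equivalence of (i) and (ii). Lemmas~\ref{lemma-upper} and~\ref{lemma-gauge}, applied to $\ell/c$, give the equivalence with (iii) and mixability. For $i\ne j$ we have $\pr_{ij}\condL_{\log}(u)=1/|u|$. By homogeneity, (iii) therefore says that the right side of~\eqref{eq-Gamma} is at most $c$. That side is nonnegative, because $\sum_{j\ne i}p_j\pr_{ij}\condL_\ell=-p_i\pr_{ii}\condL_\ell\ge0$.
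\end{proof}

\begin{example}
The Brier loss $\ell_y(p)=\|p-e_y\|^2$, where $e_y$ is the $y$th unit vector, has $\condL_\ell(u)=|u|-\|u\|^2/|u|$. For $i\ne j$,
\[
\pr_{ij}\condL_\ell(p)=2\big(p_i+p_j-\|p\|^2\big)\le2p_i(1-p_i)+2p_j(1-p_j)\le1,
\]
with equality in the limit $p\to(e_i+e_j)/2$. So $\Gamma(\ell)=1$, and
\[
R_{\textnormal{Brier}}(\F)\le\ln\Sh(\F)\qquad\text{for every }n.
\]
For known features this strengthens the bound $\ln|\F|$ of Vovk and Zhdanov~\cite{VZ09}, with no loss in the constant.
\end{example}

We close by showing that concavity cannot replace supermodularity, even at the price of a constant factor.

\begin{thm}\label{thm-gap}
Let $n=3$ and $0<\veps<1$. There is a $C^\infty$ proper loss $\ell$ such that both
\[
(1+\veps)\condL_{\log}-\condL_\ell\qquad\text{and}\qquad\condL_\ell-(1-\veps)\condL_{\log}
\]
are concave, and there are $c>0$ and classes $\F_T$ such that, for all large $T$,
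\[
R_{\log}(\F_T)\le3,\qquad R_\ell(\F_T)\ge c\sqrt T.
\]
The same bounds hold for adversarial features.
\end{thm}

\begin{proof}
Use the affine coordinates $u=p_1$ and $s=p_2-p_3$ on $\Delta$. Put
\[
t=\frac s{\sqrt u},\qquad g(t)=\frac t{1+t^2},\qquad h=u\,g(t).
\]
Then $h_u=g-tg'/2$ and $h_s=\sqrt u\,g'$ are bounded. So are
\[
u\,h_{uu}=-\tfrac t4(g'-tg''),\qquad\sqrt u\,h_{us}=\tfrac12(g'-tg''),\qquad h_{ss}=g''.
\]
For every tangent vector $v$, the Cauchy--Schwarz inequality gives $(v_2-v_3)^2\le v_2^2/p_2+v_3^2/p_3$. Therefore, for an absolute constant $C$,
\[
|D^2h(v,v)|\le C\Big(\frac{v_1^2}{p_1}+(v_2-v_3)^2\Big)\le C\sum_i\frac{v_i^2}{p_i}=-C\,D^2\condL_{\log}(v,v).
\]
Let $\alpha=\veps/C$ and $H=\condL_{\log}+\alpha h$. The function $H$ is concave, so
\[
\ell_y(p)=H(p)+DH(p)(e_y-p)+c_0
\]
defines a proper loss with Bayes risk $H+c_0$ on $\Delta$. It differs from the log loss by a bounded function, and we choose $c_0$ to make it nonnegative. The two concavity claims follow from the bound on $D^2h$.

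On the line $s=0$ we have $h=h_u=0$ and $h_s=\sqrt u$. Thus, on this line,
\[
\ell(p)=\ell_{\log}(p)+\alpha\sqrt{p_1}\,(0,1,-1)+c_0\mathbf 1.
\]
Let $q$ and $p$ be its points with $q_1=1/T$ and $p_1=4/T$. Let $\F_T$ consist of all maps from a set of $T$ features to $\{p,q\}$.

Under the log loss, always predicting the normalization of $\max\{p,q\}$ gives regret at most $T\ln(1+3/T)\le3$, in both protocols. Under $\ell$, let nature present each feature once and draw the outcomes independently from $q$. No learner has smaller expected loss than the constant prediction $q$, while some expert predicts $p$ exactly in the rounds with outcome $3$. So the minimax regret is at least
\begin{align*}
Tq_3\big[\ell_3(q)-\ell_3(p)\big]&=\frac{T-1}2\Big(\frac\alpha{\sqrt T}-\ln\frac{T-1}{T-4}\Big)\\
&=\frac\alpha2\sqrt T-O(1).\qedhere
\end{align*}
\end{proof}

\section{Conclusions}

We collect the main points, together with what has not been proved.

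\begin{itemize}
\item For known features, the Shtarkov sum bounds the minimax regret of every continuous proper loss from both sides, with the optimal constants~\eqref{eq-constants}.
\item For two outcomes, the curvature comparison of~\cite{Vov15,CPW23} is a comparison of games. Mixability means that no class is harder than under a fixed multiple of the log loss, and fundamentality adds the converse. Up to scaling and translation, the log loss is the only base for which the comparison is exact.
\item For more outcomes, mixability suffices for a bound in terms of $|\F|$ but not for one in terms of $\Sh(\F)$. The two conditions are concavity and supermodularity of the same difference of Bayes risks.
\item For adversarial features, our comparisons need regularity of the loss, and we do not claim that their constants are optimal. Our strategies involve sums over all outcome sequences, and we make no claim about efficient computation.
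\end{itemize}

\end{document}
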